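# The exact cost of recovering Hessians and Newton directions from Hessian-vector products and function values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song and Vicente bounded the error of a Hessian model built from one Hessian-vector product and $n(n-1)/2$ function values, and of a Newton direction model built from $n$ products and $n$ values. We determine all the budgets for which such bounds are possible, for any sparsity pattern containing the diagonal and for more general linear structures. Let $\sigma_q$ be the dimension of the space of admissible Hessians that annihilate $q$ generic vectors. With $q$ products, recovering the Newton direction takes exactly $\sigma_q$ function values if the gradient is given, and exactly $n+\sigma_q$ if it is not. With one value fewer, every adaptive randomized method leaves, with high probability, an inverse polynomial relative residual on convex quadratics of condition number $\mathcal O(n^3)$.

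We also estimate $\sigma_q$. For patterns without dense blocks, the number of products obtained by counting unknowns is sufficient up to a factor $1+o(1)$. On regular patterns of this kind, this asymptotically halves the number needed by row-by-row elimination.

**Keywords:** Nonlinear Optimization, Hessian-Vector Products, Quadratic Interpolation, Newton Direction, Sparse Hessians, Lower Bounds.

## 1 Introduction

We are concerned with the problem
$$\min_{x\in\mathbb R^n} f(x)$$
when second derivatives can be reached only through products $\nabla^2f(x)v$. We assume that $\nabla^2 f$ is Lipschitz continuous with constant $L$. We fix a point $x$ and write $g=\nabla f(x)$ and $C=\nabla^2f(x)$.

The matrix $C$ is known to lie in a linear space $\mathcal S$ of symmetric matrices, of dimension $N$, which contains the identity. The main examples are the space of all symmetric matrices (the dense case) and the space of those with a given sparsity pattern.

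### 1.1 Literature review

Inexact Newton methods owe their superlinear convergence to directions $d$ whose relative residual $\|Cd+g\|/\|g\|$ tends to zero [7]. To obtain good directions from fewer products, Song and Vicente [24] combined products with interpolation of function values. They proved two error bounds in terms of the sampling radius $\Delta$.

- One product and $N-n$ values give a Hessian model with error $\mathcal O(\Delta)$, provided a certain matrix is nonsingular [24, Theorem 2.2 and Section 2.4]. They regard the restriction to one product as a drawback of this approach.
- At least $n$ products and as many values give the Newton direction with error $\mathcal O(\Delta^2)$, without using $g$ [24, Theorem 3.2 and Corollary 3.1].

Sparse Hessians are classically recovered from products alone, by substitution and coloring [21, 5]. Other schemes solve the product equations in the least squares sense [12, 14] or row by row [1, 15]. For general sparse matrices, Musco and Ramesh [18] located the optimal number of products within a factor two in terms of the degeneracy of the pattern. A factor two also remains for symmetric matrices. Counting unknowns gives a lower bound $\mu$ (see Subsection 2.2), whereas row-by-row elimination can need about $2\mu$ products.

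The same linear algebra appears in graph rigidity, where the optimal number is known as the generic completion rank [16]. There, counting is known to be asymptotically sharp for certain random graphs [19, 20], and sharp up to a constant factor for pseudorandom graphs [17].

A separate question is whether solving $Cd=-g$ can be cheaper than learning $C$. For nonsymmetric systems it can, since about $n^2/2$ scalar products suffice [22]. For positive definite systems there are lower bounds against randomized methods that use products [4, 8] or exact function values [9]. These concern unstructured matrices and give asymptotic rather than exact counts.

### 1.2 The contribution of the paper

For $V\in\mathbb R^{n\times q}$, define
$$\mathcal K(V)=\{E\in\mathcal S: EV=0\},\qquad \sigma_q=\min_V\dim\mathcal K(V).$$
Almost every $V$ attains the minimum. Our main result, Corollary 3.1, identifies the pairs $(q,p)$ for which $q$ products and $p$ values besides $f(x)$ support an error bound like those of [24].

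| Target | Song and Vicente | This paper |
|---|---|---|
| Hessian or Newton direction, $g$ given | $q=1$, $p=N-n$ | any $q$, if and only if $p\ge\sigma_q$ |
| Newton direction, $g$ not given | $q=p\ge n$ | any $q$, if and only if $p\ge n+\sigma_q$ |

Sufficiency comes with explicit constants, and the required nonsingularity is proved rather than assumed. Necessity holds for adaptive randomized methods, and it persists at polynomial accuracy and polynomial conditioning (Theorem 3.2). For deterministic methods given $g$, one missing value makes the worst-case error essentially that of returning $d=0$ (Theorem 3.3).

Our second contribution is an estimate of $\sigma_q$ for sparsity patterns (Theorem 2.2), with no assumption of randomness, regularity or expansion. It has the following consequences for the least $q$ such that $\sigma_q=0$, denoted by $q^*$.

- If two rows share at most $c$ positions, then $\mu\le q^*<\mu+2+c\ln(1+2\mu/c)$.
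- If all $\mu\times\mu$ submatrices have density at most $\beta$, then $\mu\le q^*\le\lceil(1+8\beta^{1/12})\mu\rceil$.

The $n$ products in [24, Theorem 3.2] can always be replaced by $q^*$ products.

Section 2 treats the Hessian and Section 3 the Newton direction. Section 4 discusses limitations, and one proof is completed in Appendix A. Unmarked norms are Euclidean or spectral. For a subspace $U\subseteq\mathbb R^n$ and an index set $S$, we write $U|_S$ for the projection of $U$ onto the coordinates in $S$.

## 2 Hessian recovery from any number of Hessian-vector products

### 2.1 Hessian recovery

Let $V=[v^1\cdots v^q]$ attain $\sigma_q$, and let $p=\sigma_q$. Take unit vectors $u^1,\dots,u^p$ and steps $0<\delta_\ell\le\delta$. We look for $H\in\mathcal S$ such that
$$HV=CV,\qquad f(x)+\delta_\ell\, g^\top u^\ell+\tfrac12\delta_\ell^2\,(u^\ell)^\top Hu^\ell=f(x+\delta_\ell u^\ell),\quad \ell=1,\dots,p.\tag{1}$$
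For $q>1$ the equations $HV=CV$ are linearly dependent [24, Remark 2.1]. This does no harm, because they are consistent.

Call the vectors $u^\ell$ *poised* with constant $\Lambda$ if
$$\|E\|\le\Lambda\max_\ell|(u^\ell)^\top Eu^\ell|\quad\text{for all }E\in\mathcal K(V).$$
When $p=0$ we take $\Lambda=0$.

**Theorem 2.1.** *If the vectors $u^\ell$ are poised with constant $\Lambda$, then (1) has a unique solution $H\in\mathcal S$, and*
$$\|H-C\|\le \varepsilon:=\tfrac13\Lambda L\delta .$$
*There always exist poised vectors with $\Lambda\le\sigma_q$, depending only on $\mathcal S$ and $V$.*

**Proof.** Put $E=H-C$. By Taylor's theorem, (1) says that $E\in\mathcal K(V)$ and that each $(u^\ell)^\top Eu^\ell$ equals a prescribed number of modulus at most $L\delta/3$. Poisedness makes these $p$ functionals a basis of the dual of $\mathcal K(V)$. Existence, uniqueness and the bound follow.

For the last claim we use the classical maximal determinant argument (see [6]). Let $E_1,\dots,E_p$ be a basis of $\mathcal K(V)$. Their quadratic forms are linearly independent on the unit sphere, so $\det[(u^\ell)^\top E_iu^\ell]$ is not identically zero. Choose the $u^\ell$ to maximize its modulus.

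Let $F_1,\dots,F_p\in\mathcal K(V)$ be the basis dual to the $p$ functionals. By Cramer's rule and maximality, $|u^\top F_\ell u|\le1$ for every unit $u$, so $\|F_\ell\|\le1$. Since $E=\sum_\ell((u^\ell)^\top Eu^\ell)F_\ell$, we may take $\Lambda= p$. □

In the dense case, $\mathcal K(V)$ consists of the symmetric operators on the orthogonal complement of the columns of $V$. Hence $\sigma_q=\binom{n-q+1}{2}$ for $q\le n$, and $q=1$ gives [24, Theorem 2.2].

### 2.2 The number of products when the Hessian sparsity is known

A *pattern* $\Omega$ is a set of unordered pairs $\{i,l\}$, called entries, with $i=l$ allowed. In this subsection a pattern need not contain the diagonal. Its $i$th row is $\Omega_i=\{l:\{i,l\}\in\Omega\}$, and $\operatorname{ind}(\Omega)$ is the set of indices with a nonempty row. We write $\sigma_q(\Omega)$ for the value of $\sigma_q$ on the symmetric matrices supported on $\Omega$.

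Let $\Omega[X]$ be the set of entries with both ends in $X$, and put
$$\tau_k=\max_{X\subseteq\{1,\dots,n\}}\big(|\Omega[X]|-k|X|\big),\qquad \mu=\min\{k\in\mathbb N:\tau_k=0\}.$$
On matrices supported on $\Omega[X]$, $k$ products impose at most $k|X|$ conditions. This gives the counting bounds $\sigma_k(\Omega)\ge\tau_k$ and $q^*\ge\mu$. We will prove an approximate converse.

A *$q$-circuit* is a pattern $\Gamma$ that is minimal subject to $\sigma_q(\Gamma)>0$. For the next three lemmas, fix a $q$-circuit $\Gamma$ with $q\ge1$, and a matrix $V\in\mathbb R^{n\times q}$ whose entries are algebraically independent over $\mathbb Q$.

For $J\subseteq\{1,\dots,q\}$, let $K_J$ be the space of symmetric matrices supported on $\Gamma$ that annihilate $v^s$ for all $s\in J$. Its dimension is $\sigma_{|J|}(\Gamma)$. Set
$$K_j=K_{\{1,\dots,j\}},\qquad R_{ij}=\{Ee_i:E\in K_j\},\qquad U_j=\sum_iR_{ij}.$$
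Fix a nonzero $Z\in K_q$. By minimality, $Z$ is nonzero at every entry of $\Gamma$. Any $q$ or fewer rows of $V$ are linearly independent, so $ZV=0$ forces
$$|\Gamma_i|>q\quad\text{for all } i\in\operatorname{ind}(\Gamma).\tag{2}$$

The first lemma is a standard property of matrices of maximal rank in a linear space (compare [11]).

**Lemma 2.1.** *If $s\in J$ and $E\in K_J$, then the range of $E$ lies in $K_{J\setminus\{s\}}v^s$. In particular, $\dim U_j\le\sigma_{j-1}(\Gamma)-\sigma_j(\Gamma)$ for $1\le j\le q$.*

**Proof.** Let $K=K_{J\setminus\{s\}}$. Since $K_J$ has the least possible dimension, $\dim Kv$ is largest at $v=v^s$. Choose $E_1,\dots,E_r\in K$ so that the vectors $E_iv^s$ form a basis of $Kv^s$.

Suppose that $Ey\notin Kv^s$ for some $y$. For small $t\ne0$, the vectors $E_i(v^s+ty)$ and $E(v^s+ty)/t=Ey$ are then linearly independent. This contradicts maximality. The last claim follows from $\dim K_{j-1}v^j=\sigma_{j-1}(\Gamma)-\sigma_j(\Gamma)$. □

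The next lemma says that $j$ products reveal at most a fraction $j/q$ of any part of a row.

**Lemma 2.2.** *If $S\subseteq\Gamma_i$ and $1\le j\le q$, then $\dim R_{ij}|_S\ge(1-j/q)|S|$.*

**Proof.** Let $A_J$ be the space of vectors $a$ supported on $S$ such that $e_i^\top Ea=0$ for all $E\in K_J$. Let $\Gamma'$ be $\Gamma$ without the entries $\{i,l\}$, $l\in S$. Then
$$\dim A_J=|S|-\sigma_{|J|}(\Gamma)+\sigma_{|J|}(\Gamma').$$
This number depends only on $|J|$, and we call it $\alpha_{|J|}$. We must show that $\alpha_j\le(j/q)|S|$.

Let $J=\{1,\dots,j\}$. We claim that the subspaces $A_{J\setminus\{s\}}\subseteq A_J$, $s\in J$, have zero intersection. Let $a$ belong to all of them, take $l\in S$, and put $P=e_le_l^\top$. Lemma 2.1, applied to $Z$, gives $E_s\in K_{J\setminus\{s\}}$ with $E_sv^s=ZPv^s$. Therefore
$$F=ZP+PZ-\sum_{s\in J}E_s\in K_J .$$
The functional $E\mapsto e_i^\top Ea$ vanishes at $F$, at every $E_s$, and at $Z$. Moreover $e_i^\top PZa=0$, because $e_i^\top P$ is either $0$ or $e_i^\top$. Hence $0=e_i^\top ZPa=Z_{il}a_l$. As $Z_{il}\neq0$, we get $a_l=0$, which proves the claim.

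Counting codimensions in $A_J$ gives $\alpha_j\le j(\alpha_j-\alpha_{j-1})$. Thus $\alpha_j/j$ is nondecreasing for $1\le j\le q$, and $\alpha_j/j\le\alpha_q/q\le|S|/q$. □

We now turn this local information into global bounds. Part (b) below adapts the scaling method for design matrices [2, 10]. The scaling itself goes back to Barthe [3] and Forster [13], and we include its proof.

**Lemma 2.3.**

*(a) For every integer $0\le t\le q$, one has $\sigma_{q-t}(\Gamma)>|\operatorname{ind}(\Gamma)|\,t(t-1)/(2q)$.*

*(b) Let $X\neq\emptyset$ and $\rho,c\ge1$. Suppose that $|\Gamma_i\cap X|\ge\rho$ for all $i\in X$, and that $|\Gamma_i\cap\Gamma_l\cap X|\le c$ for all distinct $i,l\in X$. Then, with $b=cq/\rho$,*
$$|\Gamma|>|X|\big(q-1-b\ln(1+q/b)\big).$$

**Proof.** (a) The sets $T_i=\Gamma_i\setminus\bigcup_{l<i}\Gamma_l$ partition $\operatorname{ind}(\Gamma)$, and the vectors of $R_{lj}$ vanish on $T_i$ when $l<i$. By Lemma 2.2,
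$$\dim U_j\ge\sum_i\dim R_{ij}|_{T_i}\ge(1-j/q)\,|\operatorname{ind}(\Gamma)|.$$
Now sum the inequality of Lemma 2.1 over $q-t<j\le q$ and use $\sigma_q(\Gamma)>0$.

(b) Fix $1\le j<q$ and put $\theta=1-j/q$. Let $r$ be the minimum of $\dim(U_j|_S)/|S|$ over nonempty $S\subseteq X$. It is positive because $U_j$ contains the columns of $Z$. Take a minimizer $S$ of least size, and let the columns of $B$ be a basis of $U_j|_S$. Consider
$$\Phi(t)=\ln\det\big(B^\top\operatorname{diag}(e^{t_l})B\big)-r\sum_{l\in S}t_l ,\qquad t\in\mathbb R^S.$$
Adding a constant to all the $t_l$ leaves $\Phi$ unchanged.

Order the indices so that $t_1\ge\dots\ge t_{|S|}$, and let $r_l$ be the rank of the first $l$ rows of $B$. In the Cauchy–Binet expansion, keep only the basis of rows chosen greedily in this order. This gives
$$\Phi(t)\ge\text{const}+\sum_{l<|S|}(t_l-t_{l+1})(r_l-rl).$$
The choice of $S$ ensures $r_l>rl$ for $1\le l<|S|$. So $\Phi$ is coercive modulo constant vectors, and it has a minimizer $t$. Stationarity says that the orthogonal projector $Q$ onto $\operatorname{diag}(e^{t_l/2})\,U_j|_S$ has all diagonal entries equal to $r$.

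For $i\in X$, let $S_i=S\cap\Gamma_i$. After scaling, the vectors of $R_{ij}|_S$ are null vectors of $I-Q$ supported on $S_i$. By Lemma 2.2, the principal submatrix of $I-Q$ on $S_i$ has rank at most $(1-\theta)|S_i|$. Its diagonal entries equal $1-r$. The inequality $(\operatorname{tr}M)^2\le\operatorname{rank}(M)\|M\|_F^2$ therefore gives
$$\sum_{l,l'\in S_i,\ l\ne l'}Q_{ll'}^2\ge\frac{\theta}{1-\theta}(1-r)^2|S_i|.$$

Sum this over $i\in X$. Each pair $(l,l')$ occurs at most $c$ times, and $\sum_i|S_i|\ge\rho|S|$. Since $Q$ is a projector, the squares of its off-diagonal entries add up to $r(1-r)|S|$. We obtain $cr(1-\theta)\ge\rho\theta(1-r)$, an inequality that also holds when $r=1$. Consequently
$$\frac{\dim U_j}{|X|}\ge r\ge\frac{\rho\theta}{\rho\theta+c}=\frac{q-j}{q-j+b}.$$
Finally, by Lemma 2.1,
$$|\Gamma|=\sigma_0(\Gamma)>\sum_{j=1}^{q-1}\dim U_j\ge|X|\sum_{s=1}^{q-1}\Big(1-\frac{b}{s+b}\Big).$$
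Comparison with an integral finishes the proof. □

**Theorem 2.2.** *Let $\Omega$ be a pattern and let $k,q\ge1$ be integers. Then $\sigma_q(\Omega)\le\tau_k\le\sigma_k(\Omega)$ in each of the following cases.*

*(i) Any two distinct rows share at most $c\ge1$ positions, and $q\ge k+1+c\ln(1+2k/c)$.*

*(ii) Every submatrix with at most $k$ rows and at most $k$ columns contains at most $\beta k^2$ positions of $\Omega$, and $q\ge(1+8\beta^{1/12})k$.*

**Proof.** By the deficiency form of Hall's theorem, all but $\tau_k$ entries can be assigned to one of their ends, the *owner*, so that no index owns more than $k$ entries. Let $\Omega'$ be the set of assigned entries. Since $\sigma_q(\Omega)\le\sigma_q(\Omega')+\tau_k$, it suffices to show that $\Omega'$ contains no $q$-circuit.

Suppose that $\Gamma\subseteq\Omega'$ is a $q$-circuit, and let $\nu=|\operatorname{ind}(\Gamma)|$. Ownership and (2) give
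$$|\Gamma|\le k\nu,\qquad \sum_i|\Gamma_i|\le2k\nu,\qquad q<2k.\tag{3}$$
In case (i), apply Lemma 2.3(b) with $X=\operatorname{ind}(\Gamma)$ and $\rho=q$. It yields $k>q-1-c\ln(1+2k/c)$, a contradiction. The contradiction in case (ii) is derived in Appendix A. □

Taking $k=\mu$ gives the bounds on $q^*$ stated in the introduction. Some examples indicate their range.

- Let $\Omega$ consist of the diagonal and a 100-regular graph of girth at least five. Then $\mu=51$ and $c=2$, so 60 products suffice, whatever $n$ is. Row-by-row elimination needs 101.
- If $\Omega$ has no full $s\times s$ submatrix, with $s$ fixed, the Kővári–Sós–Turán theorem gives $\beta=\mathcal O(\mu^{-1/s})$. Hence $q^*=(1+o(1))\mu$ as $\mu\to\infty$.
- Some hypothesis excluding dense blocks is needed, since the dense pattern has $\mu=\lceil(n+1)/2\rceil$ and $q^*=n$.

## 3 Newton direction recovery from any number of Hessian-vector products

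From now on $C$ is nonsingular, and $d^*=-C^{-1}g$.

### 3.1 Newton direction recovery

Let $H$ be the model of Theorem 2.1. If $g$ is given, we solve $Hd=-g$. Otherwise we evaluate $f$ at $n$ further points $y^\ell$ whose displacements $y^\ell-x$ are linearly independent. We then impose the conditions of [24], with model products in place of true ones:
$$(z^\ell)^\top d=-f(y^\ell)+f(x)+\tfrac12(y^\ell-x)^\top z^\ell,\qquad z^\ell=H(y^\ell-x),\quad\ell=1,\dots,n.\tag{4}$$

In this second setting $g$ is also unavailable in (1), so we replace it there by $\tilde g=-Hd$. Together, (1) and (4) then form a linear system for $(\tilde g,H)\in\mathbb R^n\times\mathcal S$. It requires that $HV=CV$, and that the quadratic with data $(f(x),\tilde g,H)$ interpolate $f$ at all $n+\sigma_q$ sample points. The next theorem shows that the points can be chosen to make this system uniquely solvable.

**Theorem 3.1.** *Let $V$ attain $\sigma_q$.*

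*(a) Suppose that $g$ is given, and that $H$ and $\varepsilon$ are as in Theorem 2.1, with $\varepsilon\|C^{-1}\|\le\frac12$. Then $d=-H^{-1}g$ satisfies*
$$\|d-d^*\|\le2\varepsilon\|C^{-1}\|\,\|d^*\|.$$

*(b) Suppose that $g$ is not given, and let $p=n+\sigma_q$. There are points $w^1,\dots,w^p$ in the unit ball, depending only on $\mathcal S$ and $V$, with the following property. For every $\Delta>0$, interpolation at the points $x+\Delta w^\ell$ and the condition $HV=CV$ determine a unique pair $(\tilde g,H)$. If $pL\Delta\|C^{-1}\|\le\frac32$, then $d=-H^{-1}\tilde g$ satisfies*
$$\|d-d^*\|\le\tfrac13\,pL\,\|C^{-1}\|\big(\Delta^2+2\Delta\|d^*\|\big).$$

*(c) If $\sigma_q=0$, then $H=C$. For any linearly independent displacements, the solution of (4) satisfies*
$$\|d-d^*\|\le\tfrac16\sqrt n\,L\,\|C^{-1}Y^{-1}\|\,\Delta^2,$$
*where $\Delta=\max_\ell\|y^\ell-x\|$ and $Y$ has rows $(y^\ell-x)^\top/\Delta$.*

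**Proof.** If $\|H-C\|\,\|C^{-1}\|\le\frac12$, then $\|H^{-1}\|\le2\|C^{-1}\|$. We also have
$$H(d-d^*)=(Hd+g)+(C-H)d^*.\tag{5}$$
Part (a) follows at once.

For (b), the polynomials $\pi(w)=a^\top w+\frac12w^\top Ew$, with $a\in\mathbb R^n$ and $E\in\mathcal K(V)$, form a space of dimension $p$. The maximal determinant argument, now on the unit ball, gives points $w^\ell$ such that
$$\max_{\|w\|\le1}|\pi(w)|\le p\max_\ell|\pi(w^\ell)|$$
throughout this space. Take $a=\Delta(\tilde g-g)$ and $E=\Delta^2(H-C)$. Interpolation prescribes each $\pi(w^\ell)$ to be a Taylor remainder of modulus at most $L\Delta^3/6$. So the solution exists and is unique. The odd and even parts of $\pi$ are both bounded by $pL\Delta^3/6$ on the ball. Hence
$$\|\tilde g-g\|\le\tfrac16pL\Delta^2,\qquad\|H-C\|\le\tfrac13pL\Delta,$$
and (5) gives the claim.

In (c), conditions (4) and Taylor's theorem give $|(y^\ell-x)^\top C(d-d^*)|\le L\Delta^3/6$ for all $\ell$. The bound follows. □

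Part (c) produces the same direction, with the same error bound, as [24, Corollary 3.1] with $n$ sample points. It uses $q^*$ products instead of $n$. The bound in (b) is $\mathcal O(\Delta^2)$ whenever $\|d^*\|=\mathcal O(\Delta)$. All three recoveries are exact on quadratics.

### 3.2 Optimality of the recovery

A *$(q,p)$-method* knows $\mathcal S$, $x$, $f(x)$ and, if the gradient is given, $g$. It may request at most $q$ products and at most $p$ values, at arbitrary points and in any order. It then returns a vector $d$. The queries and the output are Borel functions of the given data, the earlier answers and a random seed.

We first prove a lemma on linear systems. Wishart matrices serve as hard instances in [4], and their conditional laws on affine slices are used in [9]. Our argument follows the last undetermined line to the boundary of the positive definite cone. It shows that no method can steer that line toward boundary points where the system remains solvable.

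Let $\mathcal L$ be a $D$-dimensional space of symmetric $m\times m$ matrices containing $I$. Let $A$ have density proportional to $e^{-\operatorname{tr}A}$ on the positive definite matrices in $\mathcal L$. For a sparsity pattern this is a $G$-Wishart law [23]. Put $\lambda=\lambda_{\min}(A)$.

Translation by $tI$ multiplies the density by $e^{-mt}$. Hence $\lambda$ is exponential with rate $m$ and is independent of $A-\lambda I$. Let $u$ be a unit null vector of $A-\lambda I$, chosen as a Borel function of that matrix.

In radial coordinates, $\operatorname{tr}A$ has the Gamma law of shape $D$, and $A/\operatorname{tr}A$ is uniform on the trace-one section of the cone. For $\kappa>m$, the part of this section where $\lambda_{\min}>1/\kappa$ is a copy of the section scaled by $1-m/\kappa$. Therefore, for every $\kappa>0$,
$$\mathbb E\operatorname{tr}A=D,\qquad\mathbb P(\operatorname{tr}A>\kappa\lambda)\le mD/\kappa.\tag{6}$$

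**Lemma 3.1.** *Let $b$ be a unit vector, possibly random but independent of $A$, such that $\mathbb P(|u^\top b|\le s)\le\gamma s$ for all $s>0$. Consider a randomized method that knows $b$, adaptively evaluates finitely many linear functionals of $A$, and returns $z$. If in every run these functionals span a space of dimension at most $D-1$, then*
$$\mathbb P(\|Az-b\|\le\eta)\le4\sqrt{\gamma mD\eta}\quad\text{for all }\eta>0.$$

**Proof.** *Step 1: the conditional law.* Fix $b$ and the seed. We orthogonalize the functionals, omit redundant ones, and add further ones if necessary. We may thus assume that the method observes $t_j=\langle E_j,A\rangle$ for $j<D$, where $E_1,\dots,E_D$ is an orthonormal basis of $\mathcal L$ and $E_j$ is a Borel function of $t_1,\dots,t_{j-1}$. Put $t_D=\langle E_D,A\rangle$.

The map $A\mapsto(t_1,\dots,t_D)$ is a bijection that preserves Lebesgue measure. This follows by induction on $D$, applying Fubini's theorem to the parallel hyperplanes on which $t_1$ is constant. Let $\mathcal F$ denote the data consisting of $b$, the seed and $t_1,\dots,t_{D-1}$. Given $\mathcal F$, the matrix $A$ has density proportional to $e^{-\operatorname{tr}A}$ on the positive definite part of a line.

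Orient the direction $E$ of this line so that $\operatorname{tr}E\ge0$. Then $E$ has a positive eigenvalue, so the line leaves the cone in the direction $-E$. Thus
$$A=A_0+tE,\qquad 0<t<T\le\infty,$$
where $A_0$ is positive semidefinite and singular. Rescale $E$ so that the conditional density of $t$ is exactly $e^{-t\operatorname{tr}E}$ on $(0,T)$. This density is nonincreasing and tends to 1 as $t\downarrow0$.

*Step 2: the endpoint.* Let $\xi$ be the norm of the projection of $b$ onto $\ker A_0$. Let $w>0$ be the maximum of $v^\top Ev$ over unit vectors $v\in\ker A_0$. Both are functions of $\mathcal F$, and
$$\lambda\le tw\le\operatorname{tr}A.$$
The density of $t$ is at most 1, so $\mathbb E[t\mid\mathcal F]\ge\frac12$. It follows from (6) that $\mathbb Ew\le2D$.

As $t\downarrow0$, every limit point of $u$ lies in $\ker A_0$. If $\xi<s$, we therefore have $|u^\top b|\le s$ for all small $t$. Also, $t\le h/w$ implies $\lambda\le h$. Hence, on the event $\xi<s$,
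$$\liminf_{h\downarrow0}\ \frac1h\,\mathbb P\big(\lambda\le h,\ |u^\top b|\le s\ \big|\ \mathcal F\big)\ge\frac1w .$$
Since $\lambda$ is independent of $(u,b)$, the unconditional probability is at most $mh\gamma s$. Fatou's lemma gives $\mathbb E[\mathbf 1_{\{\xi<s\}}/w]\le\gamma ms$. By the Cauchy–Schwarz inequality,
$$\mathbb P(\xi<s)\le\Big(\mathbb Ew\cdot\mathbb E[\mathbf 1_{\{\xi<s\}}/w]\Big)^{1/2}\le\sqrt{2\gamma mDs}.\tag{7}$$

*Step 3: the residual.* Choose a unit vector $v\in\ker A_0$ with $v^\top b=\xi$. The output $z$ is a function of $\mathcal F$, and
$$v^\top(Az-b)=t\,v^\top Ez-\xi.$$
Suppose that $\xi>\eta$. Then $\|Az-b\|\le\eta$ is either impossible or confines $t$ to an interval $[t_-,t_+]$ with $t_-/t_+=(\xi-\eta)/(\xi+\eta)$. A nonincreasing density on $(0,\infty)$ gives this interval mass at most $1-t_-/t_+\le2\eta/\xi$. Using (7),
$$\mathbb P(\|Az-b\|\le\eta)\le\mathbb E\min\{1,2\eta/\xi\}=\int_0^1\mathbb P(\xi<2\eta/y)\,dy\le4\sqrt{\gamma mD\eta}.\qquad\square$$

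We apply the lemma to quadratics
$$f(y)=g^\top(y-x)+\tfrac12(y-x)^\top C(y-x),\qquad C\in\mathcal S,\quad C\succ0.\tag{8}$$

**Theorem 3.2.** *Suppose that $g$ is given and $p<\sigma_q$, or that $g$ is not given and $p<n+\sigma_q$. There is a distribution on quadratics (8) with $\operatorname{cond}(C)\le2(n+1)^3$ under which every $(q,p)$-method satisfies*
$$\mathbb P\big(\|Cd+g\|\le\eta\|g\|\big)\le18(n+1)^3\eta^{1/3}\qquad\text{for all }0<\eta\le1.$$
*In particular, $d=d^*$ has probability zero.*

**Proof.** In each setting we construct the quadratic from a matrix $A$ as above, and prove the bound with 9 in place of 18. In both constructions $mD\le(n+1)^3$ and $\operatorname{cond}(C)\le\operatorname{tr}A/\lambda$. We then condition on $\operatorname{tr}A\le2(n+1)^3\lambda$. By (6) this event has probability at least $\frac12$, so the theorem follows.

On (8), products and values consist of linear functionals of $(g,C)$. Whatever vectors $V$ a run selects, its products span $N-\dim\mathcal K(V)\le N-\sigma_q$ dimensions. All its queries together therefore span at most $N-\sigma_q+p$ dimensions.

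*The gradient is given.* Take $\mathcal L=\mathcal S$, $C=A$ and $g=-b$, with $b$ uniform on the unit sphere. The standard bound $\mathbb P(|u^\top b|\le s)\le\sqrt n\,s$ allows $\gamma=\sqrt n$. The queries span at most $N-1$ dimensions. Lemma 3.1 bounds the probability by $4n^{7/4}\eta^{1/2}\le9(n+1)^3\eta^{1/3}$.

*The gradient is not given.* Let $m=n+1$ and $b=e_m$. Let $\mathcal L$ be the space of matrices
$$A=\begin{pmatrix}C&g\\g^\top&a\end{pmatrix},\qquad C\in\mathcal S,$$
so that $D=N+n+1\le m^2$. The form of the density shows that $\zeta=a-g^\top C^{-1}g$ is standard exponential and independent of $(C,g)$. It also shows that, given $C$, the vector $g$ is centered Gaussian with covariance $C/2$.

We first estimate $\gamma$. Work in an eigenbasis of $C$, with eigenvalues $\nu_1\le\dots\le\nu_n$. Then
$$g_i=\omega_i\sqrt{\nu_i/2},\qquad a=\zeta+\tfrac12\sum_i\omega_i^2,$$
where the $\omega_i$ are independent standard Gaussians, independent of $C$ and $\zeta$. Almost surely all $g_i\ne0$. The $2\times2$ minors of $A-\lambda I\succeq0$ then give $\nu_i>\lambda$.

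Write $u=(u',u_m)$. The eigenvector equations are
$$(\nu_i-\lambda)u_i'=-g_iu_m,\qquad\sum_ig_iu_i'=-(a-\lambda)u_m.$$
All the terms $g_iu'_i$ have the same sign, so $\|u'\|\min_i|g_i|\le a|u_m|$. If $|u_m|\le s\le1/\sqrt2$, it follows that $|\omega_i|\le ra$ for some $i$, where $r=2s/\sqrt{\nu_1}$.

Put $a_i=a-\omega_i^2/2$. This variable is independent of $\omega_i$ and $C$, and has mean $(n+1)/2$. The inequality $|\omega_i|\le ra$ implies $|\omega_i|\ge1/r$ or $|\omega_i|\le2ra_i$. Given $C$, its probability is thus at most $r+2r\,\mathbb Ea_i=(n+2)r$. Summing over $i$ and using $\mathbb E\nu_1^{-1/2}\le\mathbb E\lambda^{-1/2}=\sqrt{\pi m}$, we get
$$\mathbb P(|u_m|\le s)\le2n(n+2)\sqrt{\pi m}\;s\le4m^{5/2}s .$$
The last bound is trivial for $s>1/\sqrt2$. So we may take $\gamma=4m^{5/2}$.

Now run the method, which never sees $a$, to obtain $d$. Evaluate one more linear functional of $A$, namely $\zeta'=g^\top d+a$. Return $z=(d,1)/\zeta'$, or $z=0$ if $\zeta'=0$. The functionals used span at most $N-\sigma_q+p+1\le D-1$ dimensions, and for $\zeta'\neq0$,
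$$\|Az-b\|=\|Cd+g\|/|\zeta'|.$$

Given $C$, $g$ and the seed, $\zeta'$ is a translate of $\zeta$, so its density is at most 1. Moreover $\|g\|^2\le a\operatorname{tr}C\le(\operatorname{tr}A)^2/4$. Hence $\mathbb P(|\zeta'|\le s\|g\|)\le sD$. Lemma 3.1 now gives
$$\mathbb P(\|Cd+g\|\le\eta\|g\|)\le sD+8\sqrt{m^{7/2}D\eta/s}.$$
For $s=\eta^{1/3}$ the right-hand side is at most $9m^3\eta^{1/3}$. □

For deterministic methods the loss is more severe.

**Theorem 3.3.** *Suppose that $g$ is given, $p<\sigma_q$ and $0<\epsilon<1$. For every deterministic $(q,p)$-method there is a quadratic (8), with $\|g\|=1$ and $\operatorname{cond}(C)\le2^{11}n^{13}/\epsilon$, on which*
$$\|d-d^*\|\ge(1-\epsilon)\|d^*\|.$$

**Proof.** Use the first construction of the preceding proof, before conditioning. Let $s=1/(8n^{7/2})$ and $\kappa=4n^3$. By (6) and (7), some outcome has both $\xi\ge s$ and $\operatorname{tr}A\le\kappa\lambda$. For this outcome put
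$$\theta=\frac{\epsilon s^2}{2\kappa},\qquad A'=(1-\theta)A_0+\theta A.$$
The method receives the same answers on $A$ and $A'$, so it returns the same $d$. Since $A'\succeq\theta A$ and $\operatorname{tr}A'\le\operatorname{tr}A$, both condition numbers are at most $\kappa/\theta=2^{11}n^{13}/\epsilon$.

With $v$ as in Step 3 of Lemma 3.1, the Cauchy–Schwarz inequality gives
$$\|A'^{-1}b\|\ge b^\top A'^{-1}b\ge\frac{\xi^2}{v^\top A'v}\ge\frac{s^2}{\theta\kappa\lambda}\ge\frac2\epsilon\|A^{-1}b\|.$$
If $\|d\|\ge2\|A^{-1}b\|$, the claim holds for $C=A$. Otherwise $\|d\|<\epsilon\|A'^{-1}b\|$, and it holds for $C=A'$. □

The error bounds of [24], like ours, are proportional to $L$, so they force exactness on quadratics. Theorems 2.1, 3.1 and 3.2 therefore give our main result.

**Corollary 3.1.** *Let $\mathcal S$ be any linear space of symmetric matrices containing the identity. Some $(q,p)$-method recovers the Newton direction with an error bound proportional to $L$ if and only if*

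- *$p\ge\sigma_q$, when the gradient is given;*
- *$p\ge n+\sigma_q$, when it is not.*

*When the gradient is given, the same condition $p\ge\sigma_q$ characterizes the recovery of the Hessian.*

## 4 Final remarks

Given the gradient, recovering the Newton direction to arbitrary accuracy costs exactly as many products and values as recovering the Hessian. In the dense case, the two schemes of [24] are the points $q=1$ (with the gradient) and $q=n$ (without it) of the optimal trade-offs. For sparse Hessians the second scheme needs only $q^*$ products.

We have not optimized the exponents in Theorems 2.2(ii), 3.2 and 3.3, and Theorem 2.2(ii) is of asymptotic interest only. Some dependence on $n$ in the lower bounds is unavoidable. Conjugate gradients converge quickly when the condition number is bounded. For diagonal Hessians, leaving one random coordinate unmeasured gives a mean square relative error of $1/n$, so Theorem 3.3 does not extend to randomized methods in this generality.

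As in [24], we treat the products as exact. We have not bounded the sensitivity of the recovery to errors in the products when $q$ is close to $q^*$.

## Appendix A. Patterns without dense blocks

We complete the proof of Theorem 2.2(ii). Let $\Gamma$ be the $q$-circuit in (3), and put $h=\lfloor\beta^{-1/12}\rfloor$. From $q<2k$ we get $h\ge8$, and then $q\ge(1+7/h)k$. By (2) some row has more than $k$ positions, so $k\le\beta k^2$ and $k\ge h^{12}$.

We will delete a small part of $\Gamma$ and recover the rest with distinctly fewer than $q$ products. This will contradict Lemma 2.3(a).

Call an index $i$ *heavy* if $|\Gamma_i|>h^2k$, and *light* otherwise. Color the indices independently and uniformly with $\chi=\lceil k/h^3\rceil$ colors. Delete the following entries.

1. *Entries owned by heavy indices.* By (3) there are at most $2\nu/h^2$ heavy indices. They own at most $2k\nu/h^2$ entries.

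2. *Entries whose ends have the same color, including diagonal entries.* Their expected number is at most $\nu+k\nu/\chi\le(1+h^3)\nu\le k\nu/(4h^2)$.

3. *For each index and each color, all but $h^3+h^2$ of the off-diagonal entries that the index owns and whose other end has that color.* The number $W$ of such entries is binomial, with mean and variance at most $k/\chi\le h^3$. We have $(W-h^3-h^2)_+\le(W-\mathbb EW)^2/(4h^2)$. So the expected total deleted is at most $k\nu/(4h^2)$.

4. *Entries on a 4-cycle of distinct light indices in which opposite indices have equal colors.* For light $i$ and $l$, the block $\Gamma_i\times\Gamma_l$ is covered by $h^4$ blocks of size at most $k\times k$. So $\{i,l\}$ lies on at most $h^4\beta k^2\le k^2/h^8$ cycles of length four. Each has the stated coloring with probability $\chi^{-2}\le h^6/k^2$. The expected number deleted is at most $k\nu/h^2$.

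Fix a coloring for which at most $4k\nu/h^2$ entries are deleted, and let $\Gamma'$ be the remainder. For distinct colors $a$ and $a'$, let $\Gamma^{aa'}$ be the part of $\Gamma'$ joining these two colors. Put $q_1=h^3+2h^2$.

We claim that $\sigma_{q_1}(\Gamma^{aa'})=0$. Otherwise $\Gamma^{aa'}$ contains a $q_1$-circuit $\Theta$. Let $X$ be the set of light indices in $\operatorname{ind}(\Theta)$. By deletions 1 and 3, $X$ is nonempty and
$$|\Theta|\le(h^3+h^2)|X|.$$
For $i\in X$, the row $\Theta_i$ has more than $q_1$ positions by (2). Those outside $X$ correspond to entries owned by $i$, so $|\Theta_i\cap X|\ge h^2$. By deletion 4, two distinct rows indexed by $X$ share at most one position in $X$. Lemma 2.3(b), with $\rho=h^2$, $c=1$ and $b=h+2$, gives
$$|\Theta|>|X|\big(q_1-1-(h+2)\ln(1+h^2)\big)>(h^3+h^2)|X|,$$
because $\ln(1+h^2)\le h-2$ for $h\ge8$. This contradiction proves the claim.

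We combine the pieces as in the splitting theorem of Gross and Sullivant [16, Theorem 4.4]. Let $V_1\in\mathbb R^{n\times q_1}$ be generic, and let $P_a$ be the coordinate projector onto color $a$. Suppose that a symmetric $E$ supported on $\Gamma'$ annihilates $[P_1V_1\ \cdots\ P_\chi V_1]$. Then $P_aEP_{a'}+P_{a'}EP_a$ is supported on $\Gamma^{aa'}$ and annihilates $V_1$, so it is zero. Hence $E=0$. With $q_0=\chi q_1$, we obtain $\sigma_{q_0}(\Gamma')=0$, and therefore
$$\sigma_{q_0}(\Gamma)\le4k\nu/h^2.$$

On the other hand, $q_0\le(1+2/h)k+h^3+2h^2$. Since $k\ge h^{12}$, the difference $t=q-q_0$ is at least $4k/h+1$. Lemma 2.3(a) and $q<2k$ give
$$\sigma_{q_0}(\Gamma)>\frac{\nu(4k/h)^2}{4k}=\frac{4k\nu}{h^2},$$
a contradiction. □

## References

[1] N. Amsel, T. Chen, F. D. Keles, D. Halikias, C. Musco, and C. Musco. Fixed-sparsity matrix approximation from matrix-vector products. arXiv:2402.09379, 2024.

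[2] B. Barak, Z. Dvir, A. Wigderson, and A. Yehudayoff. Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes. In *STOC*, 2011.

[3] F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*, 134, 1998.

[4] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In *COLT*, 2020.

[5] T. F. Coleman and J.-Y. Cai. The cyclic coloring problem and estimation of sparse Hessian matrices. *SIAM J. Algebraic Discrete Methods*, 7, 1986.

[6] A. R. Conn, K. Scheinberg, and L. N. Vicente. *Introduction to Derivative-Free Optimization*. SIAM, 2009.

[7] R. S. Dembo, S. C. Eisenstat, and T. Steihaug. Inexact Newton methods. *SIAM J. Numer. Anal.*, 19, 1982.

[8] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. In *COLT*, 2026.

[9] Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, and A. Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.

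[10] Z. Dvir, A. Garg, R. Oliveira, and J. Solymosi. Rank bounds for design matrices with block entries and geometric applications. *Discrete Analysis*, 2018.

[11] H. Flanders. On spaces of linear transformations with bounded rank. *J. London Math. Soc.*, 37, 1962.

[12] R. Fletcher, A. Grothey, and S. Leyffer. Computing sparse Hessian and Jacobian approximations with optimal hereditary properties. In *Large-Scale Optimization with Applications*. Springer, 1997.

[13] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.*, 65, 2002.

[14] J. M. Fowkes, N. I. M. Gould, and J. A. Scott. Approximating sparse Hessian matrices using large-scale linear least squares. Preprint STFC-P-2023-003, 2023.

[15] J. M. Fowkes, N. I. M. Gould, and J. A. Scott. Approximating large-scale Hessian matrices using secant equations. *ACM Trans. Math. Software*, 51(2), 2025.

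[16] E. Gross and S. Sullivant. The maximum likelihood threshold of a graph. arXiv:1404.6989, 2014.

[17] M. Krivelevich, A. Lew, and P. Michaeli. Rigidity of expanders and pseudorandom graphs. arXiv:2608.21058, 2026.

[18] C. Musco and I. Ramesh. Nearly instance optimal sparse matrix approximation from matrix-vector products. arXiv:2606.12179, 2026.

[19] Y. Peled. On the $d$-rigidity phase transition in random graphs. arXiv:2605.25711, 2026.

[20] Y. Peled and N. Peleg. On the rigidity of random graphs in high-dimensional spaces. arXiv:2412.13127, 2024.

[21] M. J. D. Powell and Ph. L. Toint. On the estimation of sparse Hessian matrices. *SIAM J. Numer. Anal.*, 16, 1979.

[22] M. O. Rabin. Solving linear equations by means of scalar products. In *Complexity of Computer Computations*. Plenum, 1972.

[23] A. Roverato. Hyper inverse Wishart distribution for non-decomposable graphs and its application to Bayesian inference for Gaussian graphical models. *Scand. J. Statist.*, 29, 2002.

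[24] L. Song and L. N. Vicente. Modeling Hessian-vector products in nonlinear optimization: New Hessian-free methods. arXiv:1912.10523, 2019.
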